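\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\di}{\textsf{DI}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{On the Privacy of Queries in Dataset Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Dataset Inference} (\di) lets a data owner test whether a suspect model was trained on their private data. In the black-box setting the owner does this by sending queries derived from that data to the suspect, so the test itself can violate privacy. We study how much disclosure is necessary when the suspect does not cooperate and the model stays fixed during verification.

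We first prove that disclosure can be unavoidable. There are tasks on which a constant number of queries catches every accurate adversary, while every successful verifier exposes almost all private records to membership inference unless it makes exponentially many queries.

We then show that \emph{membership within a population} can be hidden in general. Here the dataset is a random subset of a population that the verifier knows and may show to the suspect. We transform any verifier that tolerates padding of its dataset into one whose queries are differentially private with respect to membership. For fixed privacy and error parameters, the padding and the number of queries grow by factors polylogarithmic in the dataset size $m$. The queries can be made exactly independent of membership at a cost of a factor $O(m)$. Every verifier that catches all accurate adversaries tolerates padding. Hence any hypothesis class that admits such a verifier on some realizable task also admits one with private queries, on a derived realizable task with a polylogarithmically smaller dataset.

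Finally, we prove that the factor $m$ is optimal for exact independence, and that differential privacy can require a factor $\log m$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A training set is often both expensive and confidential. Its owner may therefore want to prove that someone else's machine learning model was derived from it. \emph{Dataset Inference} (\di)~\citep{maini2021} does so without modifying the data: the owner probes the suspect model around private and public records, and tests whether it treats the two groups differently.

\citet{szyller2023} identified three weaknesses of this procedure. It can accuse independent models trained on the same distribution (false positives, FPs). It can be evaded by an adversary who changes the training algorithm (false negatives, FNs). And, in their linear setting, avoiding FPs forces the owner to send a large part of the private data to the suspect. They concluded that \di\ may be unusable in domains such as healthcare. The remedy they consider is oblivious inference~\citep{liu2017}, which works only if the suspect agrees to run a cryptographic protocol.

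Their analysis concerns one particular test. It leaves open whether the conflict is inherent: \emph{must a black-box test that avoids FPs, and that no accurate adversary can evade, disclose the private data through its queries?} Adding noise to the records is not a general answer, because an adversary's model may respond only to exact records, or only to many of them at once.

The answer depends on what is to be hidden. If the private records are drawn from a huge space, then successful queries may have to single them out from that space. If the secret is \emph{which} records of a population belong to the dataset, as with a patient cohort drawn from a registry~\citep{homer2008}, then it can be protected by a general transformation. The transformation assumes nothing about the model or its training, and it uses the original verifier only as a subroutine. It runs that verifier on \emph{decoy} datasets and infers from the verdicts where the model's knowledge lies.

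Our results, all for models that stay fixed during verification, are as follows:
\begin{itemize}
\item There are tasks on which black-box \di\ is easy but \textbf{disclosure is unavoidable}: differentially private verification needs exponentially many queries (Theorem~\ref{thm:disclosure}, Section~\ref{sec:disclosure});
\item Any verifier that tolerates padding can be made \textbf{differentially private for membership in a population, with polylogarithmic overhead} (Theorem~\ref{thm:dp}, Section~\ref{sec:dp}), or \textbf{exactly independent of membership, with linear overhead} (Theorem~\ref{thm:perfect}, Section~\ref{sec:perfect});
\item For \textbf{every hypothesis class}, a realizable task with a robust verifier yields another realizable task with a robust verifier whose queries are differentially private in the usual sense (Theorem~\ref{thm:classes}, Section~\ref{sec:classes});
\item The \textbf{linear overhead is optimal}, and a logarithmic overhead is necessary for differential privacy (Theorems~\ref{thm:lowperfect} and~\ref{thm:lowdp}, Section~\ref{sec:lower}).
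\end{itemize}
To our knowledge, no general transformation or lower bound was known for the privacy of \di\ queries. Our proofs use ideas from traitor tracing and junta testing, which we credit in Appendix~\ref{app:related}.

\section{Dataset Inference Preliminaries}
\label{sec:prelim}

We define tasks, verifiers and query privacy without reference to any particular test. Table~\ref{tab:notation} collects the notation.

\subsection{Theoretical Framework}

\textbf{Setup.} A \emph{record} is a pair $(x,y)$, with $x$ in a finite set $\mathcal X$ and $y\in\{-1,+1\}$. A \emph{task} consists of a random index $\theta$ and a distribution $\D_\theta$ over records. A \emph{model} is a function $f:\mathcal X\to\{-1,+1\}$. Theorems~\ref{thm:dp} and~\ref{thm:perfect} use neither the finiteness of $\mathcal X$ nor the binary outputs.

\textbf{Adversaries.} An \emph{adversary} is any randomized map from a stolen dataset to a model. It knows the task but not $\theta$. Its \emph{risk} is the expectation of $\Prob_{(x,y)\sim\D_\theta}[f(x)\ne y]$ over $\theta$, the dataset and its own coins. Adversarial training and distillation of a model trained on the stolen data are special cases.

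\subsection{Ownership Verification}

A \emph{verifier} $\Psi$ for $n$ records receives $\theta$ and a dataset drawn from $\D_\theta^n$. Knowledge of $\theta$ stands in for public reference data. The verifier makes at most $q$ adaptive queries to $f$, and then \emph{accuses} or \emph{acquits}.

It has \emph{FP rate at most $\alpha$} if, for every $\theta$ and every fixed $f$, it accuses with probability at most $\alpha$. This covers all independent models, including those trained on the same distribution. It \emph{catches} an adversary when it accuses the model that the adversary built from the verifier's dataset.

Its queries are \emph{$(\varepsilon,\delta)$-private} if, for every $\theta$ and $f$, the sequence of queries is an $(\varepsilon,\delta)$-differentially private function of the dataset~\citep{dwork2006}. That is, replacing one record changes the probability $P$ of any event about the queries to at most $e^\varepsilon P+\delta$. We say \emph{$\varepsilon$-private} when $\delta=0$, and \emph{data-independent} when $\varepsilon=\delta=0$. The verdict may use the dataset freely.

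\subsection{Populations}
\label{sec:populations}

A \emph{population} is a list $W=(w_1,\dots,w_L)$ of records, with $L\ge2$. Each index is a \emph{member} independently with probability $\gamma$. The set of members is $S$, their records $w_S$ form the private dataset, and $m=\gamma L$ is its expected size.

A \emph{population verifier} receives $\theta$, $W$ and $S$. It has FP rate at most $\alpha$ if, for every $\theta$, $W$ and fixed $f$, it accuses with probability at most $\alpha$ over $S$ and its coins. An independent model may thus depend on the whole population. Privacy is defined as above, for every $\theta$, $W$ and $f$, with respect to adding one index to $S$ or removing one.

When we measure detection, $W\sim\D_\theta^L$ and the adversary sees only $S$ and $w_S$. Risk is still measured under $\D_\theta$.

\begin{table}[t]
\caption{Main symbols.}
\label{tab:notation}
\centering
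\begin{tabular}{l|l|l|l}
\hline
$\D_\theta$ & data distribution & $W$, $L$ & population and its size\\
$f$ & suspect model & $S$, $m$ & members and their expected number\\
$\Psi$ & original verifier & $\gamma$ & membership probability\\
$n$, $q$ & records and queries used by $\Psi$ & $r$ & number of runs of $\Psi$\\
$\alpha$, $\beta$ & error probabilities & $\rho$ & risk\\
\hline
\end{tabular}
\end{table}

\section{Disclosure in Dataset Inference}
\label{sec:disclosure}

We first show that the concern of \citet{szyller2023} cannot be removed by a better test alone.

\begin{theorem}[Existence of Unavoidable Disclosure]
\label{thm:disclosure}
For all $n,q\ge1$ and every odd prime $p$, there is a task with inputs of $O((n+q)\log p)$ bits and the following properties.
\begin{enumerate}
\item[(a)] A single record suffices to build a model of risk zero.
\item[(b)] A verifier for $n$ records makes $q$ queries, has FP rate at most $e^{-q/8}+2/p$, and catches every adversary of risk $\rho$ with probability at least $1-4\rho-4/p$.
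\item[(c)] Consider any verifier, for any number of records, that makes at most $Q$ queries, has FP rate at most $\alpha$, and catches every adversary of risk zero with probability at least $1-\beta$. There is an independent model with no errors whose operator, knowing $\theta$, can use the queries to mark an expected fraction at least $1-\alpha-\beta$ of the private records. A fresh record is marked with probability at most $Q/p$. If the queries are $(\varepsilon,\delta)$-private, then
\[
e^{\varepsilon}Q/p+\delta\ \ge\ 1-\alpha-\beta .
\]
\end{enumerate}
\end{theorem}

For fixed $\varepsilon$ and small $\alpha,\beta,\delta$, privacy thus raises the number of queries from a constant to $\Omega(p)$, which is exponential in the number of bits per input coordinate.

\textbf{The task.} Equip $\mathbb F_p^{2d+1}$, where $d=n+q+2$, with the nondegenerate symmetric form
\[
\ip{x}{x'}=x_0x'_0+\sum_{j=1}^d\big(x_jx'_{d+j}+x_{d+j}x'_j\big).
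\]
Let $\theta$ be a uniformly random linear isometry of this form. Put $u=\theta e_0$, $U=\theta\operatorname{span}(e_1,\dots,e_d)$ and $C=u+U$. Then $U^\perp=\mathbb F_pu+U$, and $\ip{v}{v'}=1$ for all $v,v'\in C$. A record is $(yv,y)$, with $v\in C$ and $y\in\{-1,+1\}$ uniform and independent. As in the linear setting of \citet{maini2021}, an input is a signal $yu$ plus noise. Here the noise vectors are exactly orthogonal.

\begin{proof}[Proof of (a) and (c)]
Let $f_v(x)=-1$ if $\ip{v}{x}=-1$, and $f_v(x)=+1$ otherwise. For $v\in C$ this model makes no errors, and a record $(x,y)$ provides $v=yx$. This proves (a).

For (c), let $f_\theta$ equal $f_u$ on $U^\perp$ and $+1$ elsewhere. It makes no errors and does not depend on the dataset. Say that a query $x$ \emph{marks} the record $(yv,y)$ if $x\notin U^\perp$ and $\ip{v}{x}=-1$. For $v\in C$, the models $f_v$ and $f_\theta$ differ exactly on the queries that mark this record.

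Consider the adversary that outputs $f_v$ for a uniformly chosen private record. Run the verifier on $f_v$ and on $f_\theta$ with the same coins. The two runs coincide unless the run on $f_\theta$ marks the chosen record. The first run accuses with probability at least $1-\beta$ and the second with probability at most $\alpha$. So the chosen record is marked with probability at least $1-\alpha-\beta$.

If $x\notin U^\perp$ and $v$ is a fresh element of $C$, then $\ip{v}{x}$ is uniform in $\mathbb F_p$. A fresh record is therefore marked with probability at most $Q/p$. Finally, replace the chosen record by a fresh one. The removed record is then marked with probability at most $Q/p$, and privacy gives the stated inequality.
\end{proof}

The verifier in (b) constructs inputs that look like ordinary test points to anyone holding its dataset, but whose labels nobody else can predict. Its analysis is in Appendix~\ref{app:proofs}.

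\section{Private Queries in Dataset Inference}
\label{sec:private}

We now turn to membership in a population. Throughout this section, $\Psi$ is an arbitrary $q$-query verifier for $n\ge L$ records.

\subsection{Decoy Datasets}
\label{sec:decoys}

For $t\in\{0,1\}^L$, build a \emph{decoy} as follows: take the records $w_i$ with $t_i=1$, add fresh samples from $\D_\theta$ until there are $n$ records, and shuffle. A \emph{run at $t$} executes $\Psi$ on a new such decoy, with new coins. It returns $1$ if $\Psi$ accuses $f$, and $0$ otherwise. Let $F(t)$ be the mean of a run, given $\theta$, $W$ and $f$. Define
\[
\bar F(t)=F(t\wedge\one_S),\qquad \gap=F(\one_S)-F(\zero)=\bar F(\one)-\bar F(\zero).
\]
The function $\bar F$ depends only on the coordinates in $S$. We say that $\Psi$ \emph{tolerates padding} on the model $f$ if $\gap\ge1/2$. This means that it still notices the private records when they are mixed with fresh ones. A robust verifier must do so, because an adversary is free to ignore most of what it stole.

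\begin{lemma}[Robust Verifiers Tolerate Padding]
\label{lem:padding}
Suppose that $\Psi$ has FP rate at most $1/4$ and catches every adversary of risk at most $\rho$ with probability at least $1-\beta$. Let $W\sim\D_\theta^L$, and let $S$ be any random set of indices independent of $(\theta,W)$. If $f$ is built from $(S,w_S)$ with risk at most $\rho$, then $\Prob[\gap\ge1/2]\ge1-4\beta$.
\end{lemma}

\begin{proof}
Consider the adversary that receives $n$ records, draws $S$, assigns the records at $|S|$ uniformly random distinct positions to $w_S$, and builds $f$. Its dataset and model are jointly distributed as the decoy at $\one_S$ and $f$. Hence $\E F(\one_S)\ge1-\beta$, and $F(\one_S)\ge3/4$ with probability at least $1-4\beta$. Also $F(\zero)\le1/4$ always.
\end{proof}

Padding has a second effect: it makes $\Psi$ almost insensitive to the non-members.

\begin{lemma}[Non-members Barely Matter]
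\label{lem:nonmembers}
Let $W\sim\D_\theta^L$, let $f$ be built from $(S,w_S)$, and put $\tau=L/n$. Condition on $\theta$, $S$, $w_S$ and $f$, which determine $\bar F$.
\begin{enumerate}
\item[(a)] For every $t$, we have $\E\,(F(t)-\bar F(t))^2\le\tau/4$.
\item[(b)] Extend $F$ multilinearly to $[0,1]^L$. If $\tau\le1/4$, then $\E\big(\sum_{i\notin S}\partial_iF(\sigma\one)\big)^2\le\tau/4$ for every $\sigma\in[0,1]$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. The lemma reduces verification to an abstract problem. We have noisy access to an unknown nonconstant function, and we must certify that its relevant coordinates lie in $S$ without revealing $S$ through the points where we evaluate it.

\subsection{Differentially Private Queries}
\label{sec:dp}

\begin{theorem}[Private Verification with Polylogarithmic Overhead]
\label{thm:dp}
Let $\alpha\in(0,1/2]$, $\varepsilon\in(0,1]$ and $\gamma\le\alpha/4$. There is a population verifier that makes
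\[
r=O\big(\alpha^{-9}\varepsilon^{-8}\log^7(L/\alpha)\big)
\]
runs of $\Psi$, and hence at most $rq$ queries, with the following properties.
\begin{enumerate}
\item[(a)] Its queries are $\varepsilon$-private.
\item[(b)] Its FP rate is at most $\alpha$.
\item[(c)] If $n\ge r^2L/\alpha^2$, then for every adversary, the probability that $\gap\ge1/2$ and the verifier acquits is at most $\alpha$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) assume nothing about $\Psi$, not even a bound on its own FP rate.

The verifier randomizes each membership bit once, and tilts its decoys towards the reported members. This raises the average verdict, but the increase can be buried under fluctuations of the adversary's design. In that case the fluctuations are themselves evidence, since they come from members only. We measure them by a noise sensitivity averaged over all scales. This quantity is nearly additive over the coordinates, so either it concentrates or one coordinate is heavy enough to be identified.

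\begin{proof}
\textbf{Parameters.} Let $\xi=\varepsilon/4$, $K=\lceil6/\alpha\rceil$, $\kappa=\alpha/(64K)$ and $R=\log(18L)$. Define
\[
\sigma_0=\frac1{8L},\qquad \sigma_{j+1}=\sigma_j+\xi\min(\sigma_j,1-\sigma_j),
\]
and let $J$ be the first index with $\sigma_J\ge1-1/(8L)$. Each step multiplies $\sigma_j$ by $1+\xi$ or multiplies $1-\sigma_j$ by $1-\xi$, so $J=O(\xi^{-1}\log L)$. Put
\[
\Delta=\frac1{4J},\qquad \zeta=\frac{\kappa^2\xi^2\Delta^2}{432R},\qquad
M=\Big\lceil\frac2{\zeta^2}\log\frac{8(3K+2L)}\alpha\Big\rceil .
\]
Let $\mu_0$ and $\mu_\xi$ be the product measures on $\{-1,+1\}^L$ whose coordinates have mean $0$ and $\xi$, respectively.

\textbf{Three statistics.} For $b\in\{-1,+1\}^L$, a \emph{sample of $G(b)$} is obtained as follows. Draw $j$ uniformly from $\{0,\dots,J-1\}$. Draw independent bits $t_i$ with means $\sigma_j+b_i\min(\sigma_j,1-\sigma_j)$. Return the result of a run at $t$.

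For $\mu\in\{\mu_0,\mu_\xi\}$, a \emph{sample of $N_\mu(b)$} is obtained as follows. Draw $\nu\in[1/(9L),2]$ with density $1/(R\nu)$, and draw $z\sim\mu$. Form $z'$ by resampling each coordinate $i$ of $z$ from $\mu$, independently with probability $1-e^{-\nu(2+b_i)}$. Return one minus the product of a sample of $G(z)$ and an independent sample of $G(z')$.

We write $G(b)$ and $N_\mu(b)$ for the means of these samples.

\textbf{The verifier.}
\begin{enumerate}
\item[\textbf{1)}] Draw $b^1\in\{-1,+1\}^L$ with independent coordinates, of mean $\xi$ for members and $-\xi\gamma/(1-\gamma)$ for non-members. Draw $b^2,\dots,b^K$ independently from $\mu_0$.
\item[\textbf{2)}] \emph{Rank tests.} For each $H\in\{G,N_{\mu_0},N_{\mu_\xi}\}$, estimate each of $H(b^1),\dots,H(b^K)$ by the average of $M$ samples. The test fires if the estimate at $b^1$ is strictly the largest.
\item[\textbf{3)}] \emph{Index tests.} For each $H\in\{N_{\mu_0},N_{\mu_\xi}\}$, draw $M$ points $b\sim\mu_0$ and one sample $Y$ of $H(b)$ for each. Let $\hat\imath$ be the first index $i$ that maximizes the average of $Yb_i$. The test fires if $\hat\imath\in S$.
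\item[\textbf{4)}] Accuse if any of the five tests fires.
\end{enumerate}
This takes $r=(5K+4)M$ runs. Since $\zeta=\Omega(\alpha^4\varepsilon^4/\log^3L)$, the bound on $r$ follows. All points $t$ can be drawn before the first run.

\textbf{Privacy.} The queries depend on $S$ only through $b^1$. Changing one membership bit changes the probability of any value of $b^1$ by a factor of at most $(1+\xi)/(1-\xi)\le e^\varepsilon$.

\textbf{False positives.} Fix $\theta$, $W$ and $f$. Averaged over $S$, the vector $b^1$ has law $\mu_0$. So the $K$ estimates in a rank test are exchangeable, and the test fires with probability at most $1/K$. Each index $\hat\imath$ is independent of $S$, and is a member with probability $\gamma$. The FP rate is at most $3/K+2\gamma\le\alpha$.

\textbf{Detection.} The points $t$ are independent of the non-member records. By Lemma~\ref{lem:nonmembers}(a), the runs can be coupled with runs of mean $\bar F(t)$ so that all results agree, except with probability $r\sqrt\tau/2\le\alpha/2$. We therefore fix $\theta$, $S$, $w_S$ and $f$ with $\gap\ge1/2$, replace $F$ by $\bar F$, and show that the verifier acquits with probability at most $\alpha/2$. Now $G$ and $N_\mu$ depend only on the coordinates in $S$, and on these coordinates $b^1$ has law $\mu_\xi$.

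There are $3K+2L$ estimates, each an average of $M$ independent variables in $[-1,1]$. By Hoeffding's inequality, all have error less than $\zeta$, except with probability $\alpha/4$. Suppose that a statistic $H$ and a number $\Lambda\ge4\zeta$ satisfy
\begin{equation}
\label{eq:rank}
\E_{\mu_\xi}H-\E_{\mu_0}H\ge\Lambda,\qquad
\Var_{\mu_0}H\le\kappa\Lambda^2,\qquad \Var_{\mu_\xi}H\le\kappa\Lambda^2 .
\end{equation}
By Chebyshev's inequality, all $K$ values $H(b^k)$ are within $\Lambda/4$ of their means, except with probability $16\kappa K=\alpha/4$. If the estimates are also accurate, then the rank test for $H$ fires. It remains to show that either \eqref{eq:rank} holds for one of the three statistics, or an index test fires whenever the estimates are accurate.

\emph{Case 1: $G$ has variance at most $\kappa\Delta^2$ under both measures.} Let $\phi(\sigma)$ be the mean of $\bar F(t)$ when the $t_i$ are independent with mean $\sigma$. Given $j$, the bits $t_i$ in a sample of $G(b)$ are independent with mean $\sigma_j$ if $b\sim\mu_0$, and with mean $\sigma_{j+1}$ if $b\sim\mu_\xi$. The sum over $j$ telescopes:
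\[
\E_{\mu_\xi}G-\E_{\mu_0}G=\frac{\phi(\sigma_J)-\phi(\sigma_0)}J\ \ge\ \frac{\gap-1/8-1/8}J\ \ge\ \Delta .
\]
Here we used that $t=\zero$ at $\sigma_0$, and $t=\one$ at $\sigma_J$, each with probability at least $7/8$. So \eqref{eq:rank} holds with $H=G$ and $\Lambda=\Delta$.

\emph{Case 2: $\Var_\mu G>\kappa\Delta^2$ for some $\mu\in\{\mu_0,\mu_\xi\}$.} Let $\hat G(T)$ be the coefficients of $G$ in the orthonormal product basis of $\mu$. They vanish unless $T\subseteq S$. Put $\omega_T(b)=\sum_{i\in T}(2+b_i)$. Given $\nu$, no coordinate of $T$ is resampled with probability $e^{-\nu\omega_T(b)}$. Hence $\E[G(z)G(z')\mid\nu]=\sum_T\hat G(T)^2e^{-\nu\omega_T(b)}$, and
\[
N_\mu(b)=1-\E_\mu G^2+\sum_{T\ne\emptyset}\hat G(T)^2\,\psi(\omega_T(b)),\qquad \psi(\omega)=\E_\nu\big[1-e^{-\nu\omega}\big].
\]
For $1\le\omega\le3L$, since $e^{-1/3}-e^{-2}>1/2$,
\[
\psi'(\omega)=\frac{e^{-\omega/(9L)}-e^{-2\omega}}{R\omega}\in\Big[\frac1{2R\omega},\frac1{R\omega}\Big].
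\]
Changing $b_i$ from $-1$ to $+1$ increases $\omega_T$ by $2$ for each $T\ni i$, within the range $[|T|,3|T|]$. So, whatever the other coordinates are, it increases $N_\mu$ by an amount in
\begin{equation}
\label{eq:increments}
\big[a_i/3,\ 2a_i\big],\qquad\text{where}\quad a_i=\frac1R\sum_{T\ni i}\frac{\hat G(T)^2}{|T|}.
\end{equation}
Let $A=\sum_ia_i=\Var_\mu(G)/R$, so that $A>\kappa\Delta^2/R$.

\emph{Case 2a: $\max_ia_i\le\kappa\xi^2A/36$.} Pass from $\mu_0$ to $\mu_\xi$ one coordinate at a time. Each step raises $\Prob[b_i=+1]$ by $\xi/2$, so \eqref{eq:increments} gives $\E_{\mu_\xi}N_\mu-\E_{\mu_0}N_\mu\ge\xi A/6$. By \eqref{eq:increments} and the Efron--Stein inequality, the variance of $N_\mu$ under any product measure is at most
\[
\sum_ia_i^2\le A\max_ia_i\le\kappa(\xi A/6)^2 .
\]
So \eqref{eq:rank} holds with $H=N_\mu$ and $\Lambda=\xi A/6\ge4\zeta$.

\emph{Case 2b: some $a_i>\kappa\xi^2A/36$.} Then $a_i>12\zeta$, and \eqref{eq:increments} gives $\E_{\mu_0}[N_\mu(b)b_i]\ge a_i/6>2\zeta$. For every non-member the corresponding expectation is zero. With errors less than $\zeta$, the largest estimate belongs to a member, and the index test for $N_\mu$ fires.
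\end{proof}

\subsection{Data-independent Queries}
\label{sec:perfect}

The dependence of the queries on membership can be removed altogether. For this we choose the decoys as the columns of a Tardos fingerprinting code~\citep{tardos2003}.

\begin{theorem}[Verification with Data-independent Queries]
\label{thm:perfect}
Let $\alpha\in(0,1/2]$, $\gamma\le\alpha/112$ and $n\ge32L/\alpha$. There is a population verifier that makes $r=\lceil316\,m/\alpha\rceil$ runs of $\Psi$, has data-independent queries, and has FP rate at most $\alpha$. For every adversary, the probability that $\gap\ge1/2$ and the verifier acquits is at most $\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. These queries can be made by a third party who holds the population and never learns $S$.

\subsection{Arbitrary Hypothesis Classes}
\label{sec:classes}

We now return to i.i.d.\ datasets and privacy under replacement of a record. Call a family of distributions \emph{hereditary} if, together with any $\D$, it contains the uniform distribution on every finite list of records from the support of $\D$. The distributions realizable by a hypothesis class form such a family, and so do those realizable with a given robustness radius.

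\begin{theorem}[Verifiability Implies Private Verifiability]
\label{thm:classes}
Let $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1]$. Suppose that some task with distributions in a hereditary family has a $q$-query verifier for $n$ records, with FP rate at most $1/4$, that catches every adversary of risk at most $2\rho$ with probability at least $1-\beta$. Let $m\ge2$. In each of the cases below, some task in the same family has a verifier for $m$ records, with FP rate at most $\alpha$, that catches every adversary of risk at most $\rho$ with probability at least $1-4\beta-2\alpha$.
\begin{enumerate}
\item[(a)] If $n\ge c\,m\log^{14}m$, it makes at most $c\,q\log^7m$ queries, and they are $\varepsilon$-private.
\item[(b)] If $n\ge c\,m$, it makes at most $c\,qm$ queries, and they are data-independent.
\end{enumerate}
The constant $c$ depends only on $\alpha$ and $\varepsilon$.
\end{theorem}

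The proof is in Appendix~\ref{app:proofs}. The new task uses the uniform distribution on a population of size $O_\alpha(m)$. By Theorem~\ref{thm:disclosure}, the task cannot in general be left unchanged.

\section{Towards Cheaper Verification}
\label{sec:lower}

The two transformations have very different costs. We show that this difference is inherent. Both lower bounds concern population verifiers, and their proofs are in Appendix~\ref{app:proofs}.

\subsection{Limits of Data-independent Queries}

\begin{theorem}[Need for Linearly Many Queries]
\label{thm:lowperfect}
Consider any task, and let $\lambda\in(0,1]$ and $\eta\in(0,1/2)$. Suppose that some learner has risk $\rho$ when each member record is given to it independently with probability $\lambda$. Then there is an adversary of risk at most $\rho+\eta$ that any population verifier with $Q$ data-independent queries and FP rate at most $\alpha$ catches with probability at most
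\[
\alpha+\sqrt{Q\lambda/(4\eta)} .
\]
\end{theorem}

Thus, on any task that can be learned accurately from about $s$ records, data-independent verification needs order $m/s$ queries.

\subsection{Limits of Differentially Private Queries}

\begin{theorem}[Need for Logarithmically Many Queries]
\label{thm:lowdp}
Consider an adversary that picks a uniformly random member $i$ and outputs a model $f_i$ determined by $w_i$. Any population verifier with $Q$ $\varepsilon$-private queries and FP rate at most $\alpha$ catches it with probability at most
\[
2\sqrt{2^Q/m+e^\varepsilon\alpha}+1/\sqrt m .
\]
\end{theorem}

The task of Section~\ref{sec:disclosure} exhibits all three regimes.

\begin{corollary}[Price of Hiding Membership]
\label{cor:price}
Fix $\alpha=1/300$, $\gamma=\alpha/112$ and $\varepsilon\in(0,1]$. For every $L$ with $m=\gamma L\ge100$ there is a task with the following property. Among population verifiers that have FP rate at most $\alpha$ and catch every adversary of risk at most $10^{-3}$ with probability at least $3/4$, the least number of queries is
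\begin{enumerate}
\item[(a)] $O(1)$ with no privacy requirement;
\item[(b)] between $\log_2m-4$ and $O(\log^7m)$ with $\varepsilon$-private queries;
\item[(c)] $\Theta(m)$ with data-independent queries.
\end{enumerate}
\end{corollary}

\section{Discussion}
\label{sec:discussion}

\textbf{What remains visible.} Our transformations hide membership, but they may show the population to the suspect. They are appropriate when the selection is the sensitive fact. They also require the verifier to hold non-member records that the adversary did not train on, and to draw fresh samples for padding. If the population itself must stay hidden, Theorem~\ref{thm:disclosure} rules out a general method with few queries.

\textbf{Queries vs.\ verdicts.} The guarantees concern what the suspect sees during verification. The verdict is one further bit computed from $S$, and we do not claim that it is private.

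\textbf{False positives and malicious owners.} The FP bounds of Theorems~\ref{thm:dp} and~\ref{thm:perfect} hold for every population and every independent model, including a model trained on another sample of the same population. They rely on membership being random and on the protocol being followed. They do not cover an owner who chooses $S$ in order to frame a suspect~\citep{liu2024}.

\textbf{Stateful suspects.} Our detection guarantees need the model to behave in the same way across runs. The operator may log and analyse all queries. An operator who changes the model in response to them is outside our analysis.

\textbf{Size of the overhead.} The constants and the exponent in Theorem~\ref{thm:dp} are too large for direct deployment. The optimal exponent of $\log m$ lies between $1$ and $7$, and we do not know its value.

\section{Conclusion}

We studied whether black-box \di\ must disclose the data it protects. On some tasks every successful verifier with a feasible number of queries exposes almost all private records. Membership within a population can nevertheless be hidden for any verifier that tolerates padding, and in particular for any verifier that catches all accurate adversaries. The suspect need not cooperate, provided that its model stays fixed. In the worst case, the overhead in queries is polylogarithmic in the dataset size for differential privacy, and linear for exact independence.

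\begin{thebibliography}{99}

\bibitem[Abadi et~al.(1989)]{abadi1989}
M.~Abadi, J.~Feigenbaum, and J.~Kilian. On hiding information from an oracle. \emph{Journal of Computer and System Sciences}, 1989.

\bibitem[Artin(1957)]{artin1957}
E.~Artin. \emph{Geometric Algebra}. Interscience, 1957.

\bibitem[Blais(2009)]{blais2009}
E.~Blais. Testing juntas nearly optimally. In \emph{STOC}, 2009.

\bibitem[Boneh and Naor(2008)]{boneh2008}
D.~Boneh and M.~Naor. Traitor tracing with constant size ciphertext. In \emph{CCS}, 2008.

\bibitem[Canetti and Karchmer(2021)]{canetti2021}
R.~Canetti and A.~Karchmer. Covert learning: How to learn with an untrusted intermediary. In \emph{TCC}, 2021.

\bibitem[Du et~al.(2026)]{du2026}
E.~Du, C.~Dwork, P.~Tankala, and L.~Zhang. Differentially private verification of distribution properties. arXiv:2604.10819, 2026.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

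\bibitem[Dwork et~al.(2015)]{dwork2015}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem[Fischer et~al.(2004)]{fischer2004}
E.~Fischer, G.~Kindler, D.~Ron, S.~Safra, and A.~Samorodnitsky. Testing juntas. \emph{Journal of Computer and System Sciences}, 2004.

\bibitem[Homer et~al.(2008)]{homer2008}
N.~Homer et~al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. \emph{PLoS Genetics}, 2008.

\bibitem[Liu et~al.(2017)]{liu2017}
J.~Liu, M.~Juuti, Y.~Lu, and N.~Asokan. Oblivious neural network predictions via MiniONN transformations. In \emph{CCS}, 2017.

\bibitem[Liu et~al.(2024)]{liu2024}
J.~Liu, R.~Zhang, S.~Szyller, K.~Ren, and N.~Asokan. False claims against model ownership resolution. In \emph{USENIX Security}, 2024.

\bibitem[Maini et~al.(2021)]{maini2021}
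P.~Maini, M.~Yaghini, and N.~Papernot. Dataset inference: Ownership resolution in machine learning. In \emph{ICLR}, 2021.

\bibitem[O'Donnell(2014)]{odonnell2014}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Steinke et~al.(2023)]{steinke2023}
T.~Steinke, M.~Nasr, and M.~Jagielski. Privacy auditing with one (1) training run. In \emph{NeurIPS}, 2023.

\bibitem[Szyller et~al.(2023)]{szyller2023}
S.~Szyller, R.~Zhang, J.~Liu, and N.~Asokan. On the robustness of dataset inference. \emph{Transactions on Machine Learning Research}, 2023. arXiv:2210.13631.

\bibitem[Tardos(2003)]{tardos2003}
G.~Tardos. Optimal probabilistic fingerprint codes. In \emph{STOC}, 2003.

\bibitem[Voitovych et~al.(2025)]{voitovych2025}
S.~Voitovych, M.~Haghifam, I.~Attias, G.~K. Dziugaite, R.~Livni, and D.~M. Roy. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384, 2025.

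\bibitem[Warner(1965)]{warner1965}
S.~L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association}, 1965.

\bibitem[Zhang et~al.(2024)]{zhang2024}
J.~Zhang, D.~Das, G.~Kamath, and F.~Tram\`er. Membership inference attacks cannot prove that a model was trained on your data. arXiv:2409.19798, 2024.

\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\textbf{Ownership verification and tracing.} The closest work is that of \citet{szyller2023}, who raised the disclosure problem and quantified it for the margin test of \citet{maini2021} on linear models. Tracing attacks show that accurate algorithms for certain problems must reveal their training records~\citep{dwork2015,voitovych2025}. That literature concerns what the model discloses, whereas we study what the verifier discloses. Using random membership to obtain valid FP bounds is established practice in privacy auditing and training data proofs~\citep{steinke2023,zhang2024}.

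\textbf{Hiding queries.} Oblivious inference hides queries from a server that takes part in the protocol~\citep{liu2017}. Instance hiding~\citep{abadi1989} and covert learning~\citep{canetti2021} hide a client's input or goal from an oracle, for structured classes of functions. \citet{du2026} protect a verifier's sample in interactive proofs of distribution properties.

\textbf{Techniques.} Probing a black box with the columns of a fingerprinting code is due to the traitor tracing literature, in particular \citet{boneh2008}. Theorem~\ref{thm:perfect} uses the distribution and score of \citet{tardos2003}, and the derivative identity familiar from fingerprinting lemmas~\citep{dwork2015}. What we add there is the reduction from an arbitrary verifier, through decoys and padding. Theorem~\ref{thm:dp} uses randomized response~\citep{warner1965}. It also measures the influence of a set of coordinates by resampling them, as in junta testing~\citep{fischer2004,blais2009}. Its case analysis is what allows a single randomized copy of the membership vector to replace linearly many probes.

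\section{Remaining Proofs}
\label{app:proofs}

\textbf{Proof for Theorem~\ref{thm:disclosure}(b).} We use Witt's theorem~\citep{artin1957}: in a finite-dimensional space with a nondegenerate symmetric bilinear form over a field of odd characteristic, every form-preserving linear bijection between two subspaces extends to an isometry of the whole space.

\begin{proof}
Put $v_i=y_ix_i\in C$ for $i\le n$. The verifier acquits if these vectors are linearly dependent. Otherwise it forms
\[
\Omega=\big\{v\notin\operatorname{span}(v_1,\dots,v_n):\ \ip vv=1\text{ and }\ip v{v_i}=1\text{ for all }i\big\}.
\]
It draws $v'_1,\dots,v'_q\in\Omega$ and signs $y'_1,\dots,y'_q$, all uniformly and independently. It accuses if $f(y'_jv'_j)=y'_j$ for at least $3q/4$ indices $j$.

By Witt's theorem, $|\Omega|$ is the same for all linearly independent $v_1,\dots,v_n$ whose inner products all equal $1$. To bound it, take $v_1=e_0$ and $v_i=e_0+e_{i-1}$ for $i\ge2$. Then $\Omega$ contains every vector $(1,a,c)$ with $a,c\in\mathbb F_p^d$, $c\ne0$, $c_1=\dots=c_{n-1}=0$ and $\sum_ja_jc_j=0$. Hence $|\Omega|\ge p^{d-n}p^{d-1}$.

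Since $\ip uv=1$ on $C$, linear and affine independence coincide for points of $C$. So $n+1$ uniform points of $C$ are dependent with probability at most $\sum_{j=1}^np^{j-1-d}\le1/p$.

\emph{Detection.} Let $v$ be a fresh point of $C$. Averaged over $\theta$, the law of $(v_1,\dots,v_n,v)$ is invariant under isometries. By Witt's theorem, conditionally on the dataset and on these $n+1$ vectors being independent, $v$ is uniform on $\Omega$. The adversary sees only the dataset. So for each $j$, the pair $(y'_jv'_j,y'_j)$ can be coupled with a fresh record, jointly with $f$, except with probability $1/p$. Count all $q$ answers as wrong if the verifier acquits at the start. Then the expected fraction of wrong answers is at most $\rho+1/p$. By Markov's inequality, the verifier acquits with probability at most $4\rho+4/p$.

\emph{False positives.} Fix $\theta$ and $f$. Call a tuple $(v'_1,\dots,v'_q)$ \emph{generic} if it is linearly independent modulo $U^\perp$ and $\ip{v'_j}{v'_j}=1$ for all $j$. Since $\dim U^\perp=d+1$, the verifier draws a tuple that is not generic with probability at most
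\[
\sum_{j=1}^q\frac{p^{d+j}}{|\Omega|}\le2p^{\,q+n+1-d}=\frac2p .
\]
A given generic tuple is drawn with probability $|\Omega|^{-q}$ times the probability that $v_1,\dots,v_n$ are independent and lie in $\{v\in C:\ip v{v'_j}=1\text{ for all }j\}$. This set is an affine subspace of dimension $d-q$, because the functionals $\ip\cdot{v'_j}$ are linearly independent on $U$. So all generic tuples are equally likely. The set of generic tuples is invariant under changing the signs of entries. Conditionally on a generic tuple being drawn, the queries $y'_jv'_j$ are therefore jointly independent of the signs $y'_j$. The number of correct answers is then binomial with parameters $q$ and $1/2$, and it reaches $3q/4$ with probability at most $e^{-q/8}$.
\end{proof}

\textbf{Proof for Lemma~\ref{lem:nonmembers}.} We use the orthogonal decomposition of a square-integrable function of independent variables~\citep[Chapter~8]{odonnell2014}. It has the form $\Phi=\sum_I\Phi_I$, where the terms are orthogonal, $\Phi_I$ depends only on the variables in $I$, and $\Phi_I$ has mean zero in each of them.

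\begin{proof}
Fix the bits $t_S$. View the decoy as having one slot for each member, one for each non-member, and $n-L$ further slots, where a slot holds a fresh sample unless its bit is $1$. Let $\Phi$ be the probability of accusation as a function of the records in the $n-|S|$ slots that do not belong to members. It takes values in $[0,1]$, and it is symmetric because the decoy is shuffled. Averaging over the fresh samples gives
\[
F(t)=\sum_{I\subseteq\{i\notin S:\ t_i=1\}}\Phi_I(w_I),\qquad \Phi_\emptyset=\bar F(t).
\]
Let $V_j$ be the sum of $\E\Phi_I^2$ over all sets of $j$ slots, so that $\sum_{j\ge1}V_j\le1/4$. By symmetry, the sets consisting of non-member slots contribute a fraction $\binom{L-|S|}j\big/\binom{n-|S|}j\le\tau^j$ of $V_j$. Hence $\E(F(t)-\bar F(t))^2\le\sum_{j\ge1}\tau^jV_j\le\tau/4$, which is (a).

For (b), the sum $\sum_{i\notin S}\partial_iF(\sigma\one)$ is an average over $t_S$ of $\sum_I|I|\sigma^{|I|-1}\Phi_I(w_I)$, where $I$ ranges over the nonempty sets of non-members. For each $t_S$, the second moment of this expression is at most $\sum_{j\ge1}j^2\tau^jV_j\le\tau/4$, because $j^2\le4^{j-1}$ and $\tau\le1/4$. Jensen's inequality finishes the proof.
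\end{proof}

\textbf{Proof for Theorem~\ref{thm:perfect}.}

\begin{proof}
In each of $r$ independent rounds, draw $\sigma\in(0,1)$ with density $1/(\pi\sqrt{\sigma(1-\sigma)})$, and draw independent bits $t_i$ of mean $\sigma$. Let $Y$ be the result of a run at $t$, and let $X_i=(t_i-\sigma)/\sqrt{\sigma(1-\sigma)}$. Let $Z$ be the average of $Y\sum_{i\in S}X_i$ over the rounds. The verifier accuses if $Z\ge1/(4\pi)$. Its queries do not use $S$.

Given $\theta$, $W$ and $f$, put $c_i=\E[F(t)X_i]$. For the multilinear extension of $F$ we have $\E[F(t)X_i\mid\sigma]=\sqrt{\sigma(1-\sigma)}\,\partial_iF(\sigma\one)$. Therefore
\begin{equation}
\label{eq:tardos}
c_i=\frac1\pi\int_0^1\partial_iF(\sigma\one)\,d\sigma,\qquad
\sum_{i=1}^Lc_i=\frac{F(\one)-F(\zero)}\pi,\qquad
\sum_{i=1}^Lc_i^2\le\frac14 .
\end{equation}
The last bound follows from Bessel's and Jensen's inequalities, as the $X_i$ are orthonormal with mean zero given $\sigma$. Given $S$ as well, $Z$ has mean $\sum_{i\in S}c_i$ and variance at most $|S|/r$.

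\emph{False positives.} Fix $\theta$, $W$ and $f$, and average over $S$. By \eqref{eq:tardos},
\[
\E Z^2\le\gamma^2/\pi^2+\gamma/4+m/r .
\]
The probability of accusation is at most $16\pi^2\E Z^2\le56\gamma+158\,m/r\le\alpha$.

\emph{Detection.} Since $F(\zero)=\bar F(\zero)$, equation \eqref{eq:tardos} gives
\[
\pi\sum_{i\in S}c_i-\gap=\big(F(\one)-\bar F(\one)\big)-\int_0^1\sum_{i\notin S}\partial_iF(\sigma\one)\,d\sigma .
\]
By Lemma~\ref{lem:nonmembers}, each of the two terms on the right has $L^2$ norm at most $\sqrt\tau/2$. Hence $\E(Z-\gap/\pi)^2\le\tau/\pi^2+m/r$. If $\gap\ge1/2$ and the verifier acquits, then $|Z-\gap/\pi|>1/(4\pi)$. This has probability at most $16\tau+158\,m/r\le\alpha$.
\end{proof}

\textbf{Proof for Theorem~\ref{thm:classes}.} In this proof $m$ is the number of i.i.d.\ records, and the expected number of members is $\gamma L$.

\begin{proof}
Let $\gamma=\alpha/112$ and $L=\lceil(2m+4/\alpha)/\gamma\rceil$. The index of the new task is $(\theta,W)$, with $W\sim\D_\theta^L$. Its distribution is uniform on the list $W$, and so lies in the family.

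The new verifier maps each of its $m$ records to a uniformly random position of $W$ that holds this record, or to position $1$ if there is none. On a dataset from the task, these positions are independent and uniform. It also draws a Poisson variable $P$ of mean $-L\log(1-\gamma)\ge2m+4/\alpha$. If $P<m$, it acquits without querying. By Chebyshev's inequality this has probability at most $\alpha$. Otherwise it appends $P-m$ independent uniform positions, lets $S$ be the set of all $P$ positions, and runs a population verifier. For (a) this is the verifier of Theorem~\ref{thm:dp} with privacy parameter $\varepsilon/2$. For (b) it is that of Theorem~\ref{thm:perfect}. The conditions on $n$ and the query bounds hold for large enough $c$.

For the analysis, let $S$ be the set of the first $P$ positions also when $P<m$. Then each index lies in $S$ independently with probability $\gamma$, so the FP rate is at most $\alpha$. Replacing one record changes at most two membership bits, which gives the privacy claims.

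Let an adversary have risk at most $\rho$ on the new task. Given $\theta$ and the $m$ sampled positions, the records at all other positions are samples from $\D_\theta$ that are independent of $f$. So the risk of $f$ under $\D_\theta$ is at most $\rho/(1-m/L)\le2\rho$. Apply Lemma~\ref{lem:padding} to the set of the first $\max(P,m)$ positions, which equals $S$ when $P\ge m$. It shows that $P\ge m$ and $\gap\ge1/2$ hold together with probability at least $1-4\beta-\alpha$. If we replace $f$ by a constant model when $P<m$, then $f$ is a randomized function of $(S,w_S)$. So the detection guarantee of the population verifier applies, and it loses at most another $\alpha$.
\end{proof}

\textbf{Proof for Theorem~\ref{thm:lowperfect}.}

\begin{proof}
Let $g_S(x)$ be the probability that the learner labels $x$ by $+1$, over the subsampling of the members and its coins. The adversary draws a model whose values are independent across inputs, with
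\[
\Prob[f(x)=+1]=h_S(x):=\eta+(1-2\eta)g_S(x).
\]
Its risk is at most $\rho+\eta$.

Fix $\theta$ and $W$. The indicator that index $i$ is a member and the indicator that it reaches the learner have squared correlation $\lambda(1-\gamma)/(1-\lambda\gamma)\le\lambda$. Expand the learner's probability of labelling $x$ by $+1$ in the orthonormal product basis of the latter indicators. Conditioning on $S$ multiplies each coefficient of degree $j$ by the $j$th power of that correlation. Hence $\Var_Sh_S(x)\le\lambda/4$ for every $x$.

Let $f^\circ$ be a random model, independent of $S$, whose values are independent with $\Prob[f^\circ(x)=+1]=\bar h(x):=\E_Sh_S(x)$. It is accused with probability at most $\alpha$. Compare the joint laws of $S$, the verifier's coins and the answers, under $f^\circ$ and under $f$. Repeated queries contribute nothing to the Kullback--Leibler divergence of the first law from the second. By the chain rule and the bound $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$, this divergence is at most
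\[
\sum_{j\le Q}\frac{\E\,(h_S(x_j)-\bar h(x_j))^2}{\eta(1-\eta)},
\]
where $x_j$ is the $j$th query in the run on $f^\circ$. The queries are data-independent, so in that run $x_j$ is independent of $S$. The sum is therefore at most $Q\lambda/(2\eta)$. Pinsker's inequality gives the claim.
\end{proof}

\textbf{Proof for Theorem~\ref{thm:lowdp}.}

\begin{proof}
Fix $\theta$ and $W$. Given $S$ and its coins, the verifier is a decision tree with at most $2^Q$ leaves. Partition $\{1,\dots,L\}$ according to the leaf that $f_i$ reaches, and let $B_i$ be the block of $i$. It consists of the indices $j$ for which $f_j$ agrees with $f_i$ on all queries of the run on $f_i$. So $B_i$ is determined by those queries.

Condition on $i\in S$ and on those queries. By privacy and Bayes' rule, every $j\ne i$ is a member with probability at most $e^\varepsilon\gamma$. For a parameter $c>0$, call a block $B$ \emph{crowded} if $|B\cap S|>c(1+e^\varepsilon\gamma|B|)$. By Markov's inequality, $\Prob[B_i\text{ is crowded}\mid i\in S]\le1/c$.

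Let $X$ be the number of members $i$ for which $f_i$ is accused, and let $X'$ be the number of all such indices. The FP bound gives $\E X'\le\alpha L$. Counting crowded and other blocks separately,
\[
\E X\le m/c+c\big(2^Q+e^\varepsilon\gamma\,\E X'\big)\le m/c+c\big(2^Q+e^\varepsilon\alpha m\big).
\]
The best choice of $c$ gives $\E X/m\le2\sqrt{2^Q/m+e^\varepsilon\alpha}$. The adversary is caught with probability at most $\E[X/|S|]$, where we read the ratio as $1$ if $S$ is empty. Finally, $X/|S|\le X/m+(1-|S|/m)_+$, and the last term has expectation at most $1/\sqrt m$.
\end{proof}

\textbf{Proof for Corollary~\ref{cor:price}.}

\begin{proof}
Take the task of Theorem~\ref{thm:disclosure} with $q=24$, $p=101$, and $n$ sufficiently large in terms of $L$. Its verifier $\Psi$ has FP rate below $1/4$, and it misses an adversary of risk at most $10^{-3}$ with probability at most $0.044$. By Lemma~\ref{lem:padding}, $\gap\ge1/2$ with probability at least $0.82$. Theorems~\ref{thm:dp} and~\ref{thm:perfect} now give the upper bounds in (b) and (c).

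For (a), give the members colour $1$. Give each non-member, independently, one of the colours $2,\dots,300$ with probability $\gamma/(1-\gamma)$ each, and otherwise no colour. The $300$ colour classes are exchangeable. Estimate $F$ at the indicator of each class from the same large constant number of runs, and accuse if the estimate for $S$ is strictly the largest. The FP rate is at most $1/300$. The function $\bar F$ equals $\bar F(\one)$ at $\one_S$, and $\bar F(\zero)$ at the indicators of the other classes. By Lemma~\ref{lem:nonmembers}(a) and Hoeffding's inequality, all estimates are within less than $1/4$ of these values with probability at least $0.99$. So the adversary is caught with probability at least $0.81$.

For the lower bound in (b), apply Theorem~\ref{thm:lowdp} to the one-record learner of Theorem~\ref{thm:disclosure}(a). Since $e^\varepsilon\alpha\le0.01$ and $1/\sqrt m\le0.1$, catching it with probability $3/4$ requires $2^Q\ge m/16$.

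For the lower bound in (c), apply Theorem~\ref{thm:lowperfect} with $\lambda=8/m$ and $\eta=1/2000$. The one-record learner errs only if it receives no record, so its risk is at most $e^{-8}<1/2000$. Hence $3/4\le\alpha+\sqrt{4000\,Q/m}$, and $Q=\Omega(m)$.
\end{proof}

\end{document}
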